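# Which Numbers Must Change? Optimal Bounds for Tuning Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To tune a belief network is to change its parameters as little as possible so that its answers satisfy constraints stated by an expert. Exact solutions are known for one constraint and one table. With many constraints and many tables the problem is nonconvex, and existing methods are either local or exponential in the number of parameters. We give an approximation scheme for the general problem. Suppose that a total log-odds change of $D$, spread in any way over $N$ parameters, can enforce the constraints. Then a simple randomized procedure enforces all of them within log-odds tolerance $\gamma$ after $N^{O(D^2/\gamma)}$ short runs. The number and length of the runs do not depend on the structure, the evidence or the number of constraints. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor, even for naive Bayes networks with three classes. We also determine, up to a constant factor, how many conditional distributions may have to change. For $m$ constraints, $(\sqrt{m+1}+D/\sqrt{8\gamma})^2$ always suffice, however large the network.

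## 1. Introduction

The probabilities in a belief network are seldom right on the first attempt. An expert tries the network on a series of cases and objects to some of its answers. Each objection is a constraint on a query, and the engineer must find a small parameter change that satisfies all of them.

Chan and Darwiche (2002) solved this problem for one constraint and one parameter. They also showed how a change should be measured: the log-odds of a query never move further than the log-odds of the parameter. They cautioned, however, that enforcing one constraint may violate another.

Their fire-alarm network shows the difficulty. To make $Pr(\mathit{tampering}\mid \mathit{report},\overline{\mathit{smoke}})$ reach $.65$, their tool suggests raising the prior on tampering to $.036$. To make $Pr(\mathit{fire}\mid \mathit{smoke},\overline{\mathit{report}})$ reach $.5$, it suggests raising the prior on fire to $.03$. If we accept both suggestions, the first query falls back to $.62$. A network with six variables can be repaired by trial and error. With thousands of parameters and a library of test cases, it is unclear how to find a good repair, or whether one exists that is short enough for an expert to review.

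Later work found optimal changes within one conditional probability table (CPT), and treated several CPTs at a cost that multiplies with each one added (Chan & Darwiche, 2004). Unrestricted tuning is $\mathrm{NP}^{\mathrm{PP}}$-hard, and it remains NP-hard on polytrees (Kwisthout & van der Gaag, 2008; see also Greiner, Grove, & Schuurmans, 1997). Gradient descent (Jensen, 1999) and proportional fitting (Peng & Ding, 2005) handle many parameters but do not guarantee a global solution. Methods that search globally rely on solvers for real arithmetic (Beaumont & Huth, 2017) or partition the parameter space. The latter approach has been demonstrated on up to eight parameters (Salmani & Katoen, 2023).

We let every parameter vary and allow any number $m$ of constraints. The cost of a change is the sum of its log-odds changes. For a budget $D$ and a tolerance $\gamma$, we obtain three main results:

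1. a procedure that solves the tuning problem within tolerance $\gamma$ after $N^{O(D^2/\gamma)}$ runs, each step of which requires only ordinary inference (Theorem 2.1);

2. the worst-case number of conditional distributions that must change, which is
$$\Theta\!\left(\frac{D^2}{\gamma}+\min\Big\{m,\ \frac{D^2}{\gamma^2}\ln\Big(2+\frac{m\gamma^2}{D^2}\Big)\Big\}\right)$$
(Theorems 3.1 and 3.2);

3. a conditional lower bound of $N^{\Omega(D^2/\gamma)}$ on the time taken by any tuning algorithm, on networks where inference takes linear time (Theorem 4.1).

The upper bounds allow hidden variables, extreme parameters and arbitrarily improbable evidence. To our knowledge, the first result is the first global guarantee for general tuning that, for a fixed budget and tolerance, needs a number of inference calls polynomial in both $N$ and $m$.

Section 2 presents the procedure, and Section 3 counts the changes needed. Section 4 gives the lower bound and compares our methods with earlier ones. Section 5 concludes, and Appendix A contains the proofs.

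## 2. The Tuning of Many Parameters under Many Constraints

We first fix notation. A *row* $r$ consists of a variable $X$ and an instantiation $\mathbf u$ of its parents. Its parameters are $\theta_{r,x}=Pr(x\mid\mathbf u)$. A *world* $\omega$ is an instantiation of all variables. It uses one parameter from each CPT, and $Pr_\theta(\omega)$ is their product. We write $\phi(\omega)$ for the 0/1 vector that marks the parameters used by $\omega$.

A *tuning* of $\theta$ is a parameterization $\theta'$ of the same structure with the same zeros. Its *cost* is
$$\mathrm{cost}(\theta,\theta')=\sum_r d_r,\qquad d_r=\max_x\ln\frac{\theta'_{r,x}}{\theta_{r,x}}-\min_x\ln\frac{\theta'_{r,x}}{\theta_{r,x}},$$
where $x$ ranges over values with $\theta_{r,x}>0$. Here $d_r$ is the distance of Chan and Darwiche (2005) between the old and new rows. For a binary variable it is the absolute change in log-odds. Creating or removing a zero would have infinite cost.

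A *query* is a function
$$Q(\theta')=\ln\frac{\sum_\omega f(\omega)Pr_{\theta'}(\omega)}{\sum_\omega g(\omega)Pr_{\theta'}(\omega)},$$
where $f,g\ge0$ and both sums are positive. A *constraint* has the form $Q\ge c$, and it is met *within* $\gamma$ if $Q\ge c-\gamma$. Upper bounds are expressed by exchanging $f$ and $g$. Writing $[\cdot]$ for an indicator, we obtain the usual constraints:

- **Probability:** $Pr(y\mid\mathbf e)\ge p$, with $f=[y,\mathbf e]$, $g=[\overline y,\mathbf e]$ and $c=\ln(p/(1-p))$.
- **Ratio:** $Pr(y\mid\mathbf e)/Pr(z\mid\mathbf e)\ge\epsilon$, with $f=[y,\mathbf e]$, $g=[z,\mathbf e]$ and $c=\ln\epsilon$.
- **Difference:** $Pr(y\mid\mathbf e)-Pr(z\mid\mathbf e)\ge\epsilon\ge0$, with $f=[y,\mathbf e]$, $g=[z,\mathbf e]+\epsilon[\mathbf e]$ and $c=0$.

Each constraint may have its own evidence. A probability constraint met within $\gamma$ is missed by at most $\gamma/4$ in absolute terms.

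Changing one row multiplies the probability of every world by a factor between the smallest and largest parameter ratios in that row. Applying this to one row at a time gives the bound of Chan and Darwiche in the form
$$|Q(\theta')-Q(\theta'')|\le\mathrm{cost}(\theta',\theta''). \tag{1}$$

We set $N=\sum_r(2^{|X_r|}-2)$, where $|X_r|$ is the number of values of the variable in row $r$. For binary variables, $N$ is the number of parameters. For variables of bounded cardinality, it is within a constant factor of that number.

Running times refer to constraints of the three types above and count real operations at unit cost. A *propagation* is one execution of the join-tree algorithm, which suffices to compute the weight of an instantiation or to sample a world consistent with it.

### 2.1 A Randomized Procedure

When a constraint is violated, the procedure samples one world that supports it and one that opposes it. It then shifts weight toward the parameters used by the first world and away from those used by the second.

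A *move* is a vector indexed by the parameters. It is either zero, or plus or minus the indicator of a nonempty proper subset of one row. There are $2N+1$ moves. The procedure maintains a distribution $\pi$ over them.

**Procedure Tune$(D,\gamma)$.** Let $\eta=\gamma/(2D)$, let $\pi$ be uniform, and repeat the following steps.

1. Put $h=D\sum_a\pi_a\,a$. For every row, put
$$z_r=\ln\sum_x\theta_{r,x}e^{h_{r,x}},\qquad \theta[h]_{r,x}=\theta_{r,x}e^{h_{r,x}-z_r}.$$

2. If $\theta[h]$ meets every constraint within $\gamma$, return it.

3. Otherwise draw two independent 0/1 vectors $\phi^+$ and $\phi^-$.

   (a) If $\sum_r|z_r|\le\gamma/2$, take any constraint that is missed by more than $\gamma$. Let $W_h(\omega)=Pr_\theta(\omega)e^{\langle h,\phi(\omega)\rangle}$. Draw worlds $\omega^+$ and $\omega^-$ with probabilities proportional to $fW_h$ and $gW_h$, respectively. Put $\phi^\pm=\phi(\omega^\pm)$.

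   (b) If $\sum_r|z_r|>\gamma/2$, draw one value independently from each row of $\theta[h]$. Let $\phi^+$ mark the values drawn in rows with $z_r<0$, and let $\phi^-$ mark those drawn in rows with $z_r>0$.

4. Multiply each $\pi_a$ by $\exp(\eta\langle a,\phi^+-\phi^-\rangle)$ and renormalize $\pi$.

The weights $W_h$ are those of the original structure with unnormalized tables. Step 3(a) therefore takes a constant number of propagations, and step 2 takes $O(m)$. Step 3(b) treats the requirement that rows sum to one as one more constraint. Rows that the expert wants to lock are handled by omitting their moves.

**Theorem 2.1** *Let $D,\gamma>0$. Every tuning returned by* Tune$(D,\gamma)$ *has cost at most $D$ and meets all constraints within $\gamma$. If some tuning of cost at most $D$ meets all constraints, then the procedure returns after at most*
$$T=\left\lceil \frac{8D^2\ln(2N+1)}{\gamma^2}+\frac3\gamma\right\rceil$$
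*updates with probability at least*
$$\tfrac12\,(2N+1)^{-2D^2/\gamma}.$$

We restart the procedure after every $T$ updates. Then $\lceil 2\ln(1/\delta)(2N+1)^{2D^2/\gamma}\rceil$ runs succeed with probability at least $1-\delta$. For fixed $D$ and $\gamma$, tuning thus takes polynomially many propagations.

The proof does not show that an update makes progress on average, and near a local optimum it need not. It shows that a suitable *exponential* of the progress toward a solution has mean greater than one, at every point where some constraint is violated. This is enough to give successful runs an inverse polynomial probability.

### 2.2 Minimal Changes

The budget need not be known in advance.

**Corollary 2.1** *Suppose the constraints can be met, and let $D^*$ be the least cost of meeting them. There is an algorithm that, with probability at least $1-\delta$, finds a tuning of cost at most $D^*$ meeting them within $\gamma$, using*
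$$m\,(2N+1)^{4(D^*)^2/\gamma}\cdot\mathrm{poly}\big(D^*,1/\gamma,\ln N,\ln(1/\delta)\big)$$
*propagations.*

The number of constraints does not appear in Theorem 2.1. It may be exponential, provided a violated constraint can be found. This lets us control the measure of disturbance used by Chan and Darwiche (2004) and by Salmani and Katoen (2023):
$$\Delta(\theta')=\max_\omega\ln\frac{Pr_{\theta'}(\omega)}{Pr_\theta(\omega)}-\min_\omega\ln\frac{Pr_{\theta'}(\omega)}{Pr_\theta(\omega)}.$$

**Corollary 2.2** *Suppose all parameters of $\theta$ are at least $\epsilon>0$ and each variable has at most $p$ parents. Then every tuning satisfies*
$$\Delta(\theta')\le\mathrm{cost}(\theta,\theta')\le(2/\epsilon)^{p+1}\Delta(\theta').$$
*Fix $\epsilon,p,\Delta_0$ and $\gamma$. If some tuning with $\Delta\le\Delta_0$ meets the constraints, then polynomially many sum-product and max-product propagations find, with high probability, a tuning with $\Delta\le\Delta_0+\gamma$ that meets them within $\gamma$.*

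## 3. The Number of Parameters that Must Change

The procedure may alter every row slightly, which leaves the expert with too much to review. We now show that the effect of any tuning on a given set of queries can be reproduced with few rows.

Fix a tuning $\theta^*$ with row distances $d=(d_r)$. For each changed row, subtract from $\ln(\theta^*_{r,x}/\theta_{r,x})$ the midpoint of its range and divide by $d_r$. Call the result $\xi_r(x)\in[-\frac12,\frac12]$. For a vector $t$ indexed by the changed rows, define
$$\theta(t)_{r,x}\ \propto\ \theta_{r,x}\,e^{t_r\xi_r(x)}.$$
Then $\theta(0)=\theta$, $\theta(d)=\theta^*$, and $\theta(t)$ has cost $\sum_r|t_r|$. We regard queries as functions of $t$.

Inequality (1) bounds their first derivatives. We need a bound on second derivatives that is also independent of the network.

**Lemma 3.1** *For every query $Q$ and every $t$, we have $|\partial Q/\partial t_r|\le1$. Moreover, $\nabla^2Q(t)\preceq M$ for some positive semidefinite matrix $M$ whose diagonal entries are at most $1/4$.*

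The Hessian can have eigenvalues proportional to the number of rows. The lemma says that its average curvature is nevertheless bounded above on every large subspace. While many rows are in use, we can therefore shift cost among them with little effect on any query, and continue until most of them carry none.

**Theorem 3.1** *Consider any network, any queries $Q_1,\dots,Q_m$ and any tuning $\theta^*$ of cost at most $D$. Call $\max_j|Q_j(\theta')-Q_j(\theta^*)|$ the error of $\theta'$. Each of the following is achieved by a tuning of cost at most $D$:*

*(a) for any $\gamma>0$, error at most $\gamma$ with at most $\big(\sqrt{m+1}+D/\sqrt{8\gamma}\big)^2$ changed rows;*

*(b) for any integer $1\le k\le m$, error at most $D^2/(4k)+5D\sqrt{\ln(2em/k)/k}$ with at most $3k$ changed rows;*

*(c) for any $0<\gamma\le1$, error at most $\gamma$ with at most $2m+1+D^2/\gamma$ changed rows. This tuning can be computed deterministically from $\theta^*$ with $\mathrm{poly}(N,m,D,1/\gamma)$ propagations and operations.*

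**Example 3.1** *Suppose three probability constraints can be enforced at total cost $2$, perhaps by changing a million parameters. Take $\gamma=.1$. Since $(2+\sqrt5)^2<18$, some set of at most $17$ rows enforces each constraint to within $.025$, at no greater cost.*

These bounds have the right order of magnitude. Let $K(m,D,\gamma)$ be the least $k$ such that, in every instance of Theorem 3.1 with at most $m$ queries, some tuning of cost at most $D$ has error at most $\gamma$ and changes at most $k$ rows.

**Theorem 3.2** *For all $m\ge1$ and $0<\gamma\le D/9$,*
$$K(m,D,\gamma)=\Theta\!\left(\frac{D^2}{\gamma}+\min\Big\{m,\ \frac{D^2}{\gamma^2}\ln\Big(2+\frac{m\gamma^2}{D^2}\Big)\Big\}\right),$$
*with absolute constants. Furthermore, $K(m,D,\gamma)\ge D^2/(8\gamma)-\gamma/2$.*

For fixed $m$ and $D$, it follows that $K$ is asymptotic to $D^2/(8\gamma)$ as $\gamma\to0$, so the constant $8$ in Theorem 3.1(a) is exact. The lower bounds use only polytrees and the log-odds of single variables. For $m\ge2$ they hold even if the sparse tuning may have any finite cost.

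The two terms have different origins. The second would be present even if queries were linear in $t$. The first is the price of curvature: a few large changes do not act quite like many small ones.

## 4. Changes that Cannot Be Found Faster

The quantity $D^2/\gamma$ has now appeared in an exponent and in a count of rows. Theorem 3.2 shows that it belongs in the count. We next show that it belongs in the exponent.

### 4.1 A Matching Lower Bound

The randomized Exponential Time Hypothesis states that, for some $s_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{s_0n})$ (see Impagliazzo & Paturi, 2001).

**Theorem 4.1** *Under the randomized Exponential Time Hypothesis there is a constant $c>0$ with the following property. Fix $0<\gamma\le1$ and $D$ with $D^2/\gamma\ge1/c$. No bounded-error algorithm running in time $O\big((N+m)^{cD^2/\gamma}\big)$ distinguishes between these cases:*

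- *some tuning of cost at most $D$ meets all constraints;*
- *no tuning, whatever its cost, meets all constraints within $\gamma$.*

*This holds for naive Bayes networks with three classes, binary findings and uniform initial parameters, under probability and ratio constraints in which all findings are observed.*

Inference in these networks takes linear time, so the difficulty lies entirely in the tuning. Allowing the algorithm to exceed the budget does not help.

### 4.2 Comparison with Earlier Techniques

The standard route to an approximation scheme over an $\ell_1$ ball is to sparsify a solution by Maurey's sampling argument (Pisier, 1981) and enumerate the sparse candidates (Barman, 2015; Deligkas, Fearnley, Melissourgos, & Spirakis, 2022). Here that route leads to an exponent of order $D^2\ln m/\gamma^2$, and Theorem 3.2 shows that for large $m$ the candidates cannot be made sparser. Theorem 2.1 removes both $\ln m$ and a factor $1/\gamma$ from the exponent.

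The components of Tune are familiar. Step 4 is the exponentiated gradient update of Kivinen and Warmuth (1997). Sampling the unobserved variables is the idea behind stochastic EM (Celeux & Diebolt, 1985). Repairing a violated constraint at random, and bounding the chance of drifting to a fixed solution, is the strategy of Schöning (1999) for satisfiability.

For linear classifiers with a margin, online learners have been turned into search procedures whose exponent is quadratic in the inverse margin, with accompanying lower bounds (Karnin, Liberty, Lovett, Schwartz, & Weinstein, 2012; Diakonikolas, Kane, & Manurangsi, 2020). Our queries are ratios of sums over exponentially many worlds. The additional idea here is that posterior sampling guesses the update, and that a change of measure accounts for the cost of guessing.

For linear functions, the term $D\sqrt{\ln(2em/k)/k}$ in Theorem 3.1(b) is due to Reis and Rothvoss (2022). Our proof moves orthogonally to the critical constraints, as Beck and Fiala (1981) do, and uses a regularized maximum in the manner of Pesenti and Vladu (2023). Chee et al. (2025) apply discrepancy methods to a linearization of a neural network. A second-order term analogous to $D^2/\gamma$ occurs in randomized Hamiltonian simulation (Campbell, 2019). Lemma 3.1 is what allows us to control the nonlinear error for all queries at once.

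## 5. Conclusion

We have studied tuning with any number of parameters and constraints, measuring change in the log-odds proposed by Chan and Darwiche. For a fixed budget and tolerance, the problem reduces to polynomially many inferences. The exponent is $O(D^2/\gamma)$, which is optimal under the randomized Exponential Time Hypothesis. The solution can then be compressed to a number of rows that does not depend on the size of the network, and we have determined that number up to a constant factor.

These are worst-case results. The number of restarts is large when the tolerance is small, and we have not measured how many are needed on practical networks. We have also assumed that different rows can be changed independently, so networks with shared parameters require a separate analysis.

## Appendix A. Proofs

### Theorem 2.1 (success probability of Tune)

**Proof** A move is nonzero in at most one row, where its range is at most $1$. The ranges of $h$ over the rows therefore sum to at most $D$. Subtracting $z_r$ does not alter a range, so $\theta[h]$ has cost at most $D$. Step 2 ensures that the output meets the constraints within $\gamma$.

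*The target.* Let $\theta^*$ have cost at most $D$ and meet the constraints. Put $h^*_{r,x}=\ln(\theta^*_{r,x}/\theta_{r,x})$, with $h^*_{r,x}=0$ when $\theta_{r,x}=0$. Both rows sum to one, so $\min_xh^*_{r,x}\le0\le\max_xh^*_{r,x}$, even when $x$ is restricted to the support. The identity
$$h^*_{r,x}=\int_0^\infty\big([h^*_{r,x}>s]-[h^*_{r,x}<-s]\big)\,ds$$
writes row $r$ of $h^*$ as a nonnegative combination of moves of total weight $d_r$. Giving the remaining weight to the zero move, we get $h^*=D\sum_a\pi^*_aa$ for a distribution $\pi^*$.

*One draw.* Condition on the history before a draw in step 3, and put $u=h^*-h$. We claim that
$$\frac{\mathbb E\,e^{\langle u,\phi^+\rangle}}{\mathbb E\,e^{\langle u,\phi^-\rangle}}\ \ge\ e^{\gamma/2}. \tag{2}$$

In case (a), let $Q\ge c$ be the chosen constraint, and put $F(h)=\sum_\omega fW_h$ and $G(h)=\sum_\omega gW_h$. The two expectations are $F(h^*)/F(h)$ and $G(h^*)/G(h)$. Since $W_{h^*}=Pr_{\theta^*}$, the logarithm of their ratio is
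$$Q(\theta^*)-\ln\frac{F(h)}{G(h)}.$$
Now $W_h(\omega)$ equals $Pr_{\theta[h]}(\omega)$ times $\exp(\sum z_r)$, the sum running over the rows used by $\omega$. All such sums lie in one interval of length $\sum_r|z_r|\le\gamma/2$. Hence
$$\ln\frac{F(h)}{G(h)}\le Q(\theta[h])+\frac\gamma2<c-\frac\gamma2.$$
As $Q(\theta^*)\ge c$, inequality (2) follows.

In case (b), a value $x$ drawn from row $r$ of $\theta[h]$ satisfies $\mathbb E\,e^{u_{r,x}}=\sum_x\theta^*_{r,x}e^{-z_r}=e^{-z_r}$. The ratio in (2) is then $\exp(\sum_r|z_r|)>e^{\gamma/2}$.

By independence and Jensen's inequality $\mathbb E[1/Y]\ge1/\mathbb E[Y]$, inequality (2) gives
$$\mathbb E\,e^{\langle u,\phi^+-\phi^-\rangle}\ge e^{\gamma/2}. \tag{3}$$

*One update.* Let $H_i$ be the relative entropy $\sum_a\pi^*_a\ln(\pi^*_a/\pi_a)$ after $i$ updates. Then $H_i\ge0$ and $H_0\le\ln(2N+1)$.

Each of $\phi^+$ and $\phi^-$ marks at most one parameter per row, so $y_a=\langle a,\phi^+-\phi^-\rangle$ lies in $[-1,1]$. Hoeffding's lemma gives $\ln\sum_a\pi_ae^{\eta y_a}\le\eta\sum_a\pi_ay_a+\eta^2/2$. Therefore
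$$H_i-H_{i+1}=\eta\sum_a\pi^*_ay_a-\ln\sum_a\pi_ae^{\eta y_a}\ \ge\ \frac\eta D\langle u,\phi^+-\phi^-\rangle-\frac{\eta^2}2.$$
Put $\lambda=D/\eta=2D^2/\gamma$, so that $\lambda\eta^2/2=\gamma/4$. With (3), we obtain
$$\mathbb E\big[e^{\lambda(H_i-H_{i+1})}\mid\text{history}\big]\ge e^{\gamma/4}. \tag{4}$$

*The whole run.* Let $\tau$ be the number of updates made before the procedure returns, possibly infinite. By (4),
$$V_i=\exp\big(-\lambda H_{\min(i,\tau)}-\gamma\min(i,\tau)/4\big)$$
is a submartingale. We have $V_0\ge\rho$, where $\rho=(2N+1)^{-\lambda}$. Also $V_T\le1$ always, and $V_T\le e^{-\gamma T/4}$ when $\tau>T$. Hence
$$\rho\le\mathbb E\,V_T\le\mathbb P(\tau\le T)+e^{-\gamma T/4}.$$
The choice of $T$ makes the last term at most $\rho/2$. $\square$

### Corollary 2.1 (unknown budget)

**Proof** The minimum $D^*$ is attained, since tunings of bounded cost form a compact set and queries are continuous.

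Lower every threshold by $\gamma/2$ and try the budgets $D=0,\gamma/2,\gamma,\dots$ in order, with tolerance $\gamma/2$. For $D=0$, test the given network. For each other $D$, make $\lceil2\ln(1/\delta)(2N+1)^{4D^2/\gamma}\rceil$ runs. Stop at the first success.

Let $D$ be the largest of these budgets not exceeding $D^*$, and let $\theta^*$ be optimal. If $D^*=0$, the first test succeeds. Otherwise take the tuning with rows proportional to $\theta^{1-\alpha}(\theta^*)^\alpha$, where $\alpha=D/D^*$. It has cost $D$ and is at distance $D^*-D<\gamma/2$ from $\theta^*$. By (1), it meets the lowered constraints. By Theorem 2.1, the algorithm stops at or before this budget with probability at least $1-\delta$. Summing the work over these budgets gives the bound. $\square$

### Corollary 2.2 (global distance)

**Proof** The first inequality is (1), applied to the log-ratio of the probabilities of two worlds.

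For the second, let $h=\ln(\theta'/\theta)$ and $l_r=-\min_xh_{r,x}\ge0$. If $x^*$ maximizes $h_{r,x}$, then
$$\epsilon\,h_{r,x^*}\le\theta_{r,x^*}(e^{h_{r,x^*}}-1)=\sum_{x\ne x^*}\theta_{r,x}(1-e^{h_{r,x}})\le(1-\epsilon)l_r.$$
Thus $d_r\le l_r/\epsilon$.

Generate a world in topological order as follows. For each variable, with probability $1/2$ draw from its current row of $\theta$, and otherwise take a value minimizing $h$ in that row. Every value has conditional probability at least $\epsilon/2$, so every row is used with probability at least $(\epsilon/2)^p$. Since $\sum_x\theta_{r,x}h_{r,x}\le0$,
$$\mathbb E\ln\frac{Pr_{\theta'}(\omega)}{Pr_\theta(\omega)}\le-\tfrac12(\epsilon/2)^p\sum_rl_r\le-(\epsilon/2)^{p+1}\mathrm{cost}(\theta,\theta').$$
The log-ratio is everywhere at least $-\Delta(\theta')$, because its maximum is nonnegative. This proves the second inequality.

Finally, the condition $\Delta(\theta')\le\Delta_0$ is the family of constraints
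$$\ln\frac{Pr_{\theta'}(\omega)}{Pr_{\theta'}(\omega')}\ge\ln\frac{Pr_\theta(\omega)}{Pr_\theta(\omega')}-\Delta_0\qquad\text{for all }\omega,\omega'.$$
Max-product propagations on the tables $\theta'/\theta$ and $\theta/\theta'$ find the most violated one. Add this family and apply Theorem 2.1 with $D=(2/\epsilon)^{p+1}\Delta_0$. $\square$

### Lemma 3.1 (second derivatives)

**Proof** Let $\mu_r$ and $v_r$ be the mean and variance of $\xi_r$ under row $r$ of $\theta(t)$. Then $\mu_r^2+v_r\le1/4$. Let $I_r(\omega)$ indicate that $\omega$ uses row $r$, and let $x$ be the value that $\omega$ gives to the variable of that row. We have
$$S_r(\omega):=\frac{\partial\ln Pr_{\theta(t)}(\omega)}{\partial t_r}=I_r(\omega)\big(\xi_r(x)-\mu_r\big),\qquad \frac{\partial S_r}{\partial t_r}=-I_rv_r,$$
and $S_r$ does not depend on the other coordinates of $t$.

Write $\mathbb E_f$ and $\mathrm{Cov}_f$ for moments under the distribution proportional to $f\cdot Pr_{\theta(t)}$, and similarly for $g$. Differentiation gives $\nabla Q=\mathbb E_fS-\mathbb E_gS$. Since $S_r+\mu_r\in[-\frac12,\frac12]$, each entry of $\nabla Q$ lies in $[-1,1]$.

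Differentiating again gives
$$\nabla^2Q=\mathrm{Cov}_f(S)-\mathrm{Cov}_g(S)+\mathrm{diag}\big(v_r(\mathbb E_gI_r-\mathbb E_fI_r)\big).$$
Put $\nu_r=\mathbb E_fI_r$ and $M=\mathrm{Cov}_f(S)+\mathrm{diag}(v_r(1-\nu_r))$. Then $M\succeq0$ and $\nabla^2Q\preceq M$. The variable $S_r+\mu_r$ equals $\xi_r(x)$ when $I_r=1$ and $\mu_r$ otherwise. Hence
$$M_{rr}\le\mathbb E_f(S_r+\mu_r)^2+v_r(1-\nu_r)\le\frac{\nu_r}4+(1-\nu_r)(\mu_r^2+v_r)\le\frac14.\qquad\square$$

### Theorem 3.1 (few changed rows suffice)

**Proof** We may assume $D>0$. Let $G_1,\dots,G_{2m}$ be the functions $\pm(Q_j(t)-Q_j(d))$. Lemma 3.1 applies to each of them, with a matrix $M_j$. The error of $\theta(t)$ is $\max_jG_j(t)\ge0$.

Given $s>0$, call a row *frozen* if $d_r\ge s$. Let $P$ be the compact set of vectors $t$ such that $t_r=d_r$ on frozen rows, $0\le t_r\le s$ on the others, and $\sum_rt_r=\sum_rd_r$. It contains $d$. Every $t\in P$ has cost at most $D$, has at most $D/s$ coordinates of size at least $s$, and satisfies
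$$U(t):=\|t\|_2^2-\|d\|_2^2\le sD. \tag{5}$$
Call a coordinate *fractional* if $0<t_r<s$. It remains to find a point with small error and few fractional coordinates.

We use one fact about traces. Let $M$ be a positive semidefinite $a\times a$ matrix with diagonal entries at most $B$. Every subspace of codimension at most $\ell<a$ contains a unit vector $v$ with
$$v^\top Mv\le\frac{Ba}{a-\ell}. \tag{6}$$
Indeed, the values $v^\top Mv$ over an orthonormal basis of the subspace sum to at most the trace of $M$.

*(a)* For $\lambda>1$ and $\beta>0$, let $t$ minimize over $P$ the function
$$\Phi(t)=\frac1\beta\ln\sum_{j=1}^{2m}e^{\beta G_j(t)}-\frac\lambda8U(t).$$
Comparing with $\Phi(d)$ and using (5), we get
$$\max_jG_j(t)\le\frac{\ln(2m)}\beta+\frac{\lambda sD}8. \tag{7}$$

Suppose $t$ has $a>m+1$ fractional coordinates. Consider vectors supported on them that sum to zero and are orthogonal to $\nabla Q_1,\dots,\nabla Q_m$. They form a subspace of codimension at most $m+1$. For a unit vector $v$ in it, the terms of $v^\top\nabla^2\Phi\,v$ containing the gradients vanish. Thus
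$$v^\top\nabla^2\Phi\,v\le v^\top\Big(\sum_jw_jM_j\Big)v-\frac\lambda4,$$
where the weights $w_j\propto e^{\beta G_j(t)}$ sum to one. By (6), some such $v$ has
$$v^\top\nabla^2\Phi\,v\le\frac14\Big(\frac a{a-m-1}-\lambda\Big). \tag{8}$$
Small steps along both $v$ and $-v$ stay in $P$, so the left side is nonnegative at a minimizer. It follows that $a\le\lambda(m+1)/(\lambda-1)$. This bound also holds when $a\le m+1$.

Put $\kappa=D^2/(8\gamma)$, $\lambda=1+\sqrt{(m+1)/\kappa}$ and $s=8\gamma/(\lambda D)$. The number of nonzero coordinates is at most
$$\lambda\kappa+\frac{\lambda(m+1)}{\lambda-1}=\big(\sqrt\kappa+\sqrt{m+1}\big)^2,$$
and the error is at most $\gamma+\ln(2m)/\beta$. Let $\beta\to\infty$ and take a convergent subsequence of minimizers. The limit obeys the same bound on its support and has error at most $\gamma$.

*(b)* Put $s=D/k$ and $q=\ln(2em/k)$, and define
$$u_0=D\sqrt{\frac{q+1}{3k}},\qquad B=\frac14+\frac{q+1}{u_0},\qquad \psi(u)=\frac{u_0}{qk}\Big(\frac{u_0}u\Big)^q.$$
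Minimize
$$\Psi(t,z)=z+\sum_{j=1}^{2m}\psi\big(z-G_j(t)\big)-B\,U(t)$$
over $t\in P$ and $z>\max_jG_j(t)$. The minimum is attained, because $\Psi$ tends to infinity as $z$ grows or approaches $\max_jG_j(t)$.

At a minimizer, put $u_j=z-G_j(t)$ and $w_j=-\psi'(u_j)=(u_0/u_j)^{q+1}/k$. Stationarity in $z$ gives $\sum_jw_j=1$. Call $j$ *heavy* if $u_j<u_0$. A heavy index has $w_j>1/k$, so there are at most $k-1$ of them. The Hessian in $t$ is
$$\sum_jw_j\Big(\nabla^2G_j+\frac{q+1}{u_j}\nabla G_j\nabla G_j^\top\Big)-2BI.$$

Suppose there are $a>2k$ fractional coordinates. Consider vectors supported on them that sum to zero and are orthogonal to the heavy gradients. This subspace has codimension at most $k$. On it the Hessian is at most $M-2BI$, where
$$M=\sum_jw_j\Big(M_j+\frac{q+1}{u_0}\nabla G_j\nabla G_j^\top\Big).$$
By Lemma 3.1, $M$ is positive semidefinite with diagonal entries at most $B$. By (6), the subspace contains a direction of curvature at most $Ba/(a-k)-2B<0$, which contradicts minimality. So $a\le2k$, and at most $3k$ coordinates are nonzero.

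Since $q\ge\ln(2e)$, we have $\Psi(d,eu_0)=eu_0+u_0/(eq)\le3u_0$. By (5), the error is less than
$$z\le3u_0+\frac{BD^2}k=\frac{D^2}{4k}+2D\sqrt{\frac{3(q+1)}k}\le\frac{D^2}{4k}+5D\sqrt{\frac qk}.$$

*(c)* Use $\Phi$ with $\lambda=3$, $s=2\gamma/D$ and $\beta=8\ln(2m)/\gamma$.

We first bound its third derivatives. Suppose functions $y_i$ of one variable satisfy $|y_i^{(l)}|\le A^l$ for $l=1,2,3$. Direct differentiation shows that $\ln\sum_ic_ie^{y_i}$, with $c_i\ge0$, has $l$-th derivative $O(A^l)$. Apply this in turn to the row normalizers, the sums over worlds and the sum over $j$. A unit vector has $\ell_1$ norm at most $\sqrt N$, so the third derivative of $\Phi$ along it is bounded in absolute value by some $L=O(\beta^2N^{3/2})$. Put
$$\rho=\min\{3/(8L),\ s/2,\ \gamma/(8N)\}.$$

Start at $t=d$. Suppose at least $2(m+1)$ coordinates lie in $[\rho,s-\rho]$. The derivation of (8) holds at any point, and gives a unit vector $v$ on these coordinates with sum zero and $v^\top\nabla^2\Phi\,v\le-1/4$. We find one by an eigenvector computation. The Hessian requires only posterior probabilities of pairs of family instantiations, which take $O(mN)$ propagations.

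Choose the sign of $v$ so that $\langle\nabla\Phi,v\rangle\le0$, and replace $t$ by $t+\rho v\in P$. This lowers $\Phi$ by at least $\rho^2/8-L\rho^3/6\ge\rho^2/16$. Since $\Phi(d)=\gamma/8$ and $\Phi\ge-3\gamma/4$ on $P$, at most $16\gamma/\rho^2$ such steps are possible.

At the end $\Phi(t)\le\Phi(d)$, so (7) bounds the error by $7\gamma/8$. Set all coordinates below $\rho$ to zero, which adds at most $N\rho\le\gamma/8$ by (1). At most $2m+1+D/(s-\rho)\le2m+1+D^2/\gamma$ nonzero coordinates remain. $\square$

### Theorem 3.2 (the number of changed rows is tight)

**Proof** Put $R=D^2/\gamma^2\ge81$ and $\Lambda=\ln(2+m/R)$.

*Upper bound.* Theorem 3.1(a) gives $K\le2(m+1)+D^2/(4\gamma)$. Let $k=\lceil D^2/\gamma+200R\Lambda\rceil$. If $k>m$, this bound is at most $3k$. If $k\le m$, then $\ln(2em/k)\le4\Lambda$, and Theorem 3.1(b) gives error at most $\gamma/4+5\gamma/\sqrt{50}<\gamma$. In both cases
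$$K\le\min\{3k,\ 2(m+1)+D^2/(4\gamma)\},$$
which has the stated order.

*First lower bound.* Take $n$ independent fair binary roots. Add a chain of deterministic three-valued variables, the $i$-th of which records whether the first $i$ roots are all true, all false or mixed. This network is a polytree, and only its roots can be tuned. Let $Q_+$ and $Q_-$ be the log-odds that the last variable reports "all true" and "all false."

Let $\theta^*$ raise the log-odds of every root by $D/n$. As $n\to\infty$,
$$Q_\pm(\theta^*)=-n\ln2\pm D/2+o(1).$$
Fix $k$, and let $\theta'$ change the log-odds of at most $k$ roots, by amounts $t_i$. Put $A=\sum_it_i/2$ and $B=\sum_i\ln\cosh(t_i/2)$. The two events have probabilities $2^{-n}e^{\pm A-B}\le2^{k-n}$. Hence, uniformly in the $t_i$,
$$Q_\pm(\theta')=-n\ln2\pm A-B+o(1).$$

Agreement on $Q_+$ within $\gamma$ gives $A-B\ge D/2-\gamma'$, where $\gamma'=\gamma+o(1)$. If the cost is at most $D$, then $A\le D/2$, and so $B\le\gamma'$. If the cost is unrestricted, agreement on $Q_-$ gives $-A-B\ge-D/2-\gamma'$, and adding the two inequalities again gives $B\le\gamma'$.

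We have $\ln\cosh x\ge\sqrt{1+x^2}-1$, because $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$. By convexity, $B\ge\sqrt{k^2+A^2}-k$, that is, $A^2\le B^2+2kB$. Put $H=D/2-\gamma'$, which is positive for large $n$. Since $A\ge H+B$, we get $H^2+2HB\le2kB$. Therefore
$$k\ge\frac{H^2}{2\gamma'}+H=\frac{D^2}{8\gamma'}-\frac{\gamma'}2.$$
Letting $n\to\infty$ proves $K\ge D^2/(8\gamma)-\gamma/2$. For $\gamma\le D/9$, this is at least $D^2/(9\gamma)$. In particular, $K\ge1$.

*Second lower bound.* Let $k=b\ell$ for positive integers $b$ and $\ell$. Take a naive Bayes network with a binary class $Y$, with $2k$ findings taking values $\pm1$, and with uniform parameters. Put $\alpha=D/(4k)$. Let $\theta^*$ raise the log-odds of each finding by $\alpha$ given $y$, and lower them by $\alpha$ given $\overline y$. Its cost is $D$, and its log-odds for $y$ given $\mathbf e\in\{\pm1\}^{2k}$ are $\alpha\sum_ie_i$.

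A tuning that changes at most $k$ rows leaves a set $J$ of $k$ findings untouched. Its signed error on $\mathbf e$ is $\alpha\sum_{i\in J}e_i$ plus an affine function of the other findings.

Let $\mathbf e$ be uniform, and split $J$ into $b$ blocks of size $\ell$. A block sum has second moment $\ell$ and fourth moment at most $3\ell^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\ell/2$ with probability at least $3/32>1/11$. So $\alpha\sum_{i\in J}e_i\ge D/(8\sqrt\ell)$ with probability at least $11^{-b}$, and the same holds for its negative.

The affine remainder is independent of this sum, and it is nonnegative, or else nonpositive, with probability at least $1/2$. Hence the absolute error is at least $D/(8\sqrt\ell)$ throughout some halfspace of probability at least $22^{-b}$.

We now use the $\varepsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). For any distribution on a finite set, any family of subsets of VC dimension $v$, and any $\varepsilon\le1/2$, some set of $O((v/\varepsilon)\ln(1/\varepsilon))$ points meets every member of the family of probability at least $\varepsilon$.

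Halfspaces here have $v\le2k+1$. With $\varepsilon=22^{-b}$, the net has at most $\ell C^b$ points for an absolute constant $C\ge4$. Use these points as the evidence of our queries. We conclude that
$$K>b\ell\qquad\text{whenever }\ell C^b\le m\text{ and }\ell<R/64.$$

If $m<C$, the bound $K\ge1$ already gives $K=\Omega(m)$. Otherwise choose
$$\ell=\lfloor\min\{R/65,\ m/C\}\rfloor\ge1,\qquad b=\lfloor\log_C(m/\ell)\rfloor\ge1.$$
If $m/C\le R/65$, then $b\ell=\Omega(m)$. If not, then $\ell=\Omega(R)$ and $m/\ell\ge\max\{C,65m/R\}\ge2+m/R$, so $b\ell=\Omega(R\Lambda)$. Thus $K=\Omega(\min\{m,R\Lambda\})$. The larger of the two lower bounds is at least half their sum, which completes the proof. $\square$

### Theorem 4.1 (the exponent is tight)

**Proof** Put $t=16\sqrt\gamma$ and $J=\lceil D^2/\gamma\rceil$. Let $b$ be the largest odd integer not exceeding $D^2/(12288\gamma)$. For small enough $c$ it is positive, and $b\ge D^2/(36864\gamma)$.

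Take a 3-CNF formula with $n$ variables. After padding, we may assume $n=bq$ and index the variables by pairs $(j,l)$ with $j\le b$ and $l\le q$.

*The network.* The class variable has values $c_0,c_1,c_2$. There is one finding, with values $\pm1$, for each triple
$$(u,s,i)\in\{\pm1\}^b\times\{\pm1\}^q\times\{1,\dots,6J\}.$$
All parameters are uniform. Since $D$ and $\gamma$ are fixed, $N=O(2^{n/b})$.

We use three kinds of evidence vectors.

- The reference vector is $\mathbf o(u,s,i)=(-1)^i$.
- The variable $v=(j,l)$ has the vector $\mathbf a_v(u,s,i)=u_js_l$. Its negation has the vector $-\mathbf a_v$.
- A clause with literal vectors $\mathbf a^0,\mathbf a^1,\mathbf a^2$ has three vectors $\mathbf e^0,\mathbf e^1,\mathbf e^2$, where $\mathbf e^k(u,s,i)=\mathbf a^{(i+k)\bmod3}(u,s,i)$.

Note that $\mathbf e^0+\mathbf e^1+\mathbf e^2=\mathbf a^0+\mathbf a^1+\mathbf a^2$.

For $k=1,2$, put $L_k(\mathbf e)=\ln\big(Pr(c_k\mid\mathbf e)/Pr(c_0\mid\mathbf e)\big)$. The constraints are:

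1. $-\gamma\le L_k(\mathbf e)\le\gamma$ for $k=1,2$ and $\mathbf e=\pm\mathbf o$;
2. $\ln\big(e^{L_1(\mathbf e)}+e^{L_2(\mathbf e)}\big)\ge\ln(2\cosh t)-\gamma$ for every literal vector $\mathbf e$;
3. $L_1(\mathbf e)-L_2(\mathbf e)\ge-2t/3$ for every clause vector $\mathbf e$.

The first and third kinds are ratio constraints. The second bounds the log-odds against $c_0$, so it is a probability constraint. There are $O(n^3)$ constraints in all.

*Satisfiable formulas.* Let $\sigma\in\{\pm1\}^{b\times q}$ be a satisfying assignment. For $u\in\{\pm1\}^b$, define $s(u)_l=\mathrm{sign}\sum_ju_j\sigma_{j,l}$. For uniform $u$, symmetry gives
$$\mathbb E\,[u_j\,s(u)_l]=\mu\,\sigma_{j,l},\qquad \mu=\frac1b\,\mathbb E\Big|\sum_ju_j\Big|\ge\frac1{\sqrt{3b}}.$$
The last inequality follows from Hölder's inequality, since the sum has second moment $b$ and fourth moment at most $3b^2$.

Put $w(u,s,i)=t/(6J2^b\mu)$ if $s=s(u)$, and $w(u,s,i)=0$ otherwise. Then
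$$\langle w,\mathbf o\rangle=0,\qquad\langle w,\mathbf a_v\rangle=t\sigma_v,\qquad\|w\|_1=t/\mu\le16\sqrt{3b\gamma}\le D/4.$$
For a clause vector, $\langle w,\mathbf e^k\rangle$ is the average of the values of its three literals. It is therefore at least $-t/3$.

Set the log-odds of each finding to $2w(u,s,i)$ given $c_1$, and to $-2w(u,s,i)$ given $c_2$. The cost is $4\|w\|_1\le D$, and
$$L_1(\mathbf e)=\langle w,\mathbf e\rangle-\zeta,\qquad L_2(\mathbf e)=-\langle w,\mathbf e\rangle-\zeta,$$
where $\zeta=\sum\ln\cosh w(u,s,i)$. We have $0\le\zeta\le\|w\|_\infty\|w\|_1/2\le D^2/J\le\gamma$. All the constraints hold.

*Recovering an assignment.* Suppose a tuning of any cost meets the constraints within $\gamma$. Its parameters are positive, so each $L_k$ is affine: $L_k(\mathbf e)=\beta_k+\langle w_k,\mathbf e\rangle$. Averaging the first kind of constraint over $\pm\mathbf o$ gives $|\beta_k|\le2\gamma$. Define the linear function $Z(\mathbf e)=\langle w_1-w_2,\mathbf e\rangle/2$.

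Fix a variable $v$ and write $x_k=\langle w_k,\mathbf a_v\rangle$. The second kind of constraint, at $\mathbf a_v$ and at $-\mathbf a_v$, gives
$$e^{x_1}+e^{x_2}\ge2e^{-4\gamma}\cosh t,\qquad e^{-x_1}+e^{-x_2}\ge2e^{-4\gamma}\cosh t.$$
The product of the left sides is $4\cosh^2Z(\mathbf a_v)$. Hence $\cosh Z(\mathbf a_v)\ge e^{-4\gamma}\cosh t$. On the other hand, since $\gamma\le1$,
$$\ln\cosh t-\ln\cosh\frac t2\ge\frac t2\tanh\frac t2\ge8\sqrt\gamma\,\tanh\sqrt\gamma\ge8\gamma\tanh1>4\gamma.$$
Thus $|Z(\mathbf a_v)|>t/2$. Set $v$ to true if $Z(\mathbf a_v)>0$, and to false otherwise. Every false literal then has $Z<-t/2$.

The third kind of constraint gives $Z(\mathbf e^k)\ge-t/3-5\gamma/2$ for each clause vector. By linearity,
$$Z(\mathbf a^0)+Z(\mathbf a^1)+Z(\mathbf a^2)\ge-t-\frac{15\gamma}2>-\frac{3t}2.$$
So every clause has a true literal, and the formula is satisfiable.

*Running time.* The thresholds are constants depending only on $\gamma$. The last two displayed inequalities are strict, so the thresholds may be relaxed slightly to rational numbers.

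The instance can be written in time $2^{n/b}\,\mathrm{poly}(n)$. Since $cD^2/\gamma\ge1$, an algorithm as in the theorem would decide satisfiability in time
$$2^{(n/b)\,cD^2/\gamma}\,\mathrm{poly}(n)\le2^{36864\,cn}\,\mathrm{poly}(n).$$
This contradicts the hypothesis when $c<\min\{s_0,1\}/36864$. $\square$
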